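\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\w}{\omega}
\newcommand{\lm}{\lambda}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\begin{document}

\title{Exact Worst-Case Gain of Stable Nonlinear Multi-agent Systems under Passive Linear Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper determines which stable nonlinear agents keep a resource allocation close to optimal, uniformly over passive linear coordinators. The agents are assumed to be forward complete and, at the optimal price, globally asymptotically stable with small output energy near the equilibrium. The measured mismatch must not vanish for all inputs. For trajectories starting at the optimum, we prove that the worst-case $L_2$ gain from price and observation disturbances to the allocation error equals the best bound given by a passivity inequality with one scalar frequency weight. Earlier converse theorems for nonlinear systems let the environment be nonlinear or time-varying. Here it is linear and time-invariant, and it may have a single port. The proof interleaves finitely many experiments, with delays prescribed by characters of a finite field, and uses the independence of Gauss sums to control their interference at many harmonics at once. It follows that a network of identical agents, of any size, has the same worst-case gain as one agent in a scalar loop. An example shows that this gain can be finite for an agent that is not passive at any equilibrium.

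\section{Introduction}

Passivity is a standard tool for steering a network of dynamic agents to the solution of an optimization problem \cite{wen,tang}. In resource allocation, each agent reacts to a price, and a coordinator adjusts the prices until supply meets demand \cite{yi,cherukuri}. Tang and Yi \cite{tang} showed that nonlinear agents which are passive with respect to the optimal equilibrium can be coordinated in this way, even when the demand is observed with disturbances. Their coordinator is a passive linear time-invariant (LTI) system. The underlying energy estimate uses nothing else about it, so it survives any change of graph, gains or filters that preserves passivity.

Here we ask for the exact condition behind such a uniform guarantee. An LTI coordinator dissipates energy at every frequency separately. It is therefore enough that the agents be passive after the frequencies have been weighted, as in classical multiplier theory \cite{zames,iqc}. Krasovskii passivity \cite{kawano}, when it pairs the derivatives of input and output, corresponds to the weight $\w^2$. The question is whether a weight must always exist.

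The available converse results do not answer this question. Colgate and Hogan \cite{colgate} proved that passivity is necessary for a linear plant. Khong and van der Schaft \cite{khong} treated a class of linear time-varying plants, assuming a uniform gain against all passive environments, including nonlinear ones. Their proof uses the lossless S-procedure of Megretski and Treil \cite{treil}. For nonlinear plants, the converse passivity argument in \cite{stramigioli} and the converse small-gain theorems in \cite{shamma,zhao} allow nonlinear or time-varying environments. The recent necessity result for learning dynamics in \cite{abdelraouf} concerns a linearization. Frequency weights are known to be exact for LTI plants, either with few LTI uncertainty blocks \cite{packard} or with arbitrarily slowly varying blocks \cite{poolla}.

The difficulty is that a nonlinear agent moves energy between frequencies, while an LTI environment cannot move it back. When no weight exists, a separation argument gives several experiments whose \emph{summed} power spectra have the wrong sign. To exploit them, one needs a single experiment with the wrong sign at essentially every frequency. Running the experiments one after another creates interference terms that are as large as the spectra themselves. For a sampled-data plant, which also mixes frequencies, LTI uncertainty leads to a structured singular value problem with infinitely many blocks \cite{dullerud}, and weights are in general conservative for many blocks \cite{packard}. One might expect a similar gap for nonlinear agents.

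We show that there is no gap. Our contributions, under Assumptions \ref{ass:stable} and \ref{ass:nontrivial} below, are as follows.

(i) The worst-case gain over passive LTI coordinators equals the best frequency-weighted passivity bound (Theorem \ref{thm:main}). This holds for each fixed collection of agents, including one agent with one price. No passivity, contraction or exponential stability is assumed. To the best of our knowledge, this is the first exact converse of this kind for nonlinear plants and LTI environments.

(ii) Duplicating agents, each with its own price, does not change the worst-case gain (Corollary \ref{cor:copies}). Thus a bound for one nonlinear agent in all scalar loops also holds for any number of its copies under the distributed coordinator of \cite{tang}, on any connected graph.

The main new tool is a coding lemma (Lemma \ref{lem:code}). It shows that delays alone suffice to remove the harmful interference between experiments.

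Section \ref{sec:pre} collects the tools and Section \ref{sec:formulation} states the problem. The theorem is proved in Section \ref{sec:main} and applied in Section \ref{sec:app}. Section \ref{sec:con} concludes.

\textsl{Notations:} $|\cdot|$ is the Euclidean norm, $a_+=\max(a,0)$, and $\{a\}$ is the fractional part of $a$. We write $\jj=\sqrt{-1}$, $\ee(a)=e^{2\pi\jj a}$, $\T=\R/\Z$ and $\Z_K=\Z/K\Z$. The conjugate transpose is denoted by ${}^{\mathrm H}$. Signals on $[0,\infty)$ are extended by zero. Their $L_2$ norms on $\R$ and on $[0,t]$ are $\|\cdot\|$ and $\|\cdot\|_t$, and $\hat u(\w)=\int u(t)e^{-\jj\w t}dt$.

\section{Preliminaries}\label{sec:pre}

We need some facts on passivity, Fourier series and Gauss sums.

\subsection{Passivity and frequency weights}

A square real rational matrix $Z(s)$ is called passive if it is analytic and satisfies $Z(s)+Z(s)^{\mathrm H}\succeq0$ for $\re s>0$. It is stable if all its poles have negative real part. A stable proper $Z$ has $L_2$ gain $\|Z\|_\infty=\sup_\w\|Z(\jj\w)\|$.

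A \emph{weight} is an even measurable function $w\colon\R\to[0,\infty)$. We denote by $W$ the multiplication by $w$ in the frequency domain. In particular,
\[
\|u+Wm\|^2=\frac1{2\pi}\int|\hat u+w\hat m|^2d\w\in[0,\infty].
\]

\subsection{Fourier series on compact groups}

Let $H$ be a compact abelian group with its invariant probability measure. We only use finite groups and tori. For $A,B\in L_2(H,\C^p)$, with Fourier coefficients indexed by the characters $\xi$ of $H$, define
\[
\D(A,B)=\Big(\sum_\xi\big(|\hat A(\xi)|-|\hat B(\xi)|\big)_+^2\Big)^{1/2}.
\]
This measures how far $A$ is from being dominated by $B$ at every frequency. By Parseval's identity,
\begin{equation}\label{eq:lip}
\D(A,B)\le\|A\|,\qquad |\D(A,B)-\D(A',B')|\le\|A-A'\|+\|B-B'\|.
\end{equation}
A function on $\Z_{c_1}\times\dots\times\Z_{c_D}$ defines a \emph{step function} on $\T^D$, which takes the value at $(k_1,\dots,k_D)$ on the box $\prod_i[k_i/c_i,(k_i+1)/c_i)$.

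\begin{lem}\label{lem:transfer}
{\rm(i)} Passing to step functions does not change $\D$.

{\rm(ii)} Let $\iota_J\colon H_J\to\T^D$, $J=1,2,\dots$, be continuous homomorphisms of compact abelian groups. Suppose that for each nontrivial character $\xi$ of $\T^D$, the character $\xi\circ\iota_J$ is nontrivial for all large $J$. Then, for Riemann integrable $f,A,B$, the mean of $f\circ\iota_J$ tends to the mean of $f$, and $\D(A\circ\iota_J,B\circ\iota_J)\to\D(A,B)$.
\end{lem}
\pb (i) The coefficient of the step function at $h\in\Z^D$ is $\rho(h)\hat A(h\bmod c)$, with a scalar $\rho(h)$ independent of $A$. Parseval's identity, applied to a character of the finite group, shows that $|\rho|^2$ sums to one over each residue class. The claim follows.

(ii) The first statement is Weyl's equidistribution criterion. Finitely many distinct characters remain distinct on $H_J$ for large $J$. Hence the second statement holds for trigonometric polynomials. In general, approximate $A,B$ in $L_2$ by such polynomials $A',B'$. Then apply \eqref{eq:lip}, together with the first statement for $|A-A'|^2$ and $|B-B'|^2$. \pe

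\subsection{Gauss sums}

Let $\F$ be a finite field of characteristic $q$. For a nontrivial multiplicative character $\chi$, with $\chi(0)=0$, put $G(\chi)=\sum_{x\in\F}\chi(x)\ee(\operatorname{Tr}x/q)$. We use three classical facts \cite[Chs.~8, 11, 14]{ireland}, \cite[Ch.~6]{washington}.
\begin{itemize}
\item[G1)] $|G(\chi)|=|\F|^{1/2}$, and $\sum_x\chi(x)\ee(\operatorname{Tr}(\xi x)/q)=\overline{\chi(\xi)}G(\chi)$ for every $\xi\in\F$.
\item[G2)] (Hasse--Davenport) Let $\chi'$ be the composition of $\chi$ with the norm from an extension of degree $\nu$. Then $\chi'$ has the same order as $\chi$, and $-G(\chi')=(-G(\chi))^\nu$.
\item[G3)] (Stickelberger) Let $q\equiv1\pmod Q$ be prime, and let $\chi_0$ be a character of order $Q$ of the field with $q$ elements. For every $t$ coprime to $Q$ there is an additive valuation $\operatorname{ord}_t$ of $\mathbb Q(\ee(1/(qQ)))$ such that $\operatorname{ord}_t q=1$ and $\operatorname{ord}_tG(\chi_0^a)=\{ta/Q\}$ for all $a\not\equiv0\pmod Q$.
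\end{itemize}

The next lemma says that certain Gauss sums have freely assignable phases. Much more is known about relations among Gauss sums and their distribution \cite{yamamoto,katz,rojas}. We include a short proof of the case that we need.

\begin{lem}\label{lem:gauss}
Let $K>M\ge1$ with $K$ prime, let $\psi_n\colon\Z_K\to\C$ have modulus one for $1\le n\le M$, and let $\e>0$. There are a finite field $\F$ with $|\F|>1/\e$ and multiplicative characters $\chi,\eta$, with $\eta$ of order $K$, such that all $(\chi\eta^k)^n$ are nontrivial and
\[
\big|\,|\F|^{-1/2}G\big((\chi\eta^k)^n\big)-\psi_n(k)\big|<\e,\qquad 1\le n\le M,\ k\in\Z_K .
\]
\end{lem}
\pb Take a prime $\ell>3M!K$, put $Q=\ell K$, and take a prime $q\equiv1\pmod Q$. With $\chi_0$ as in G3), let $\chi=\chi_0^K$ and $\eta=\chi_0^\ell$. The characters $\chi^n\eta^k$ are nontrivial because $0<n<\ell$. We claim that the $MK$ numbers
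\[
\zeta_{n,k}=-q^{-1/2}G(\chi^n\eta^k),\qquad 1\le n\le M,\ k\in\Z_K,
\]
are multiplicatively independent.

Suppose that $\prod\zeta_{n,k}^{c_{n,k}}=1$ with integers $c_{n,k}$, and define
\[
f(y)=\sum_{n,k}c_{n,k}\big(\{ny+k/K\}-\tfrac12\big).
\]
Square the relation and apply $\operatorname{ord}_t$, where $t\equiv x\pmod\ell$ and $t\equiv1\pmod K$. This gives $f(x/\ell)=0$ for $x=1,\dots,\ell-1$. The function $f$ is affine between consecutive multiples of $1/(M!K)$. Each such open interval in $(0,1)$ contains two of the points $x/\ell$. Thus $f=0$ almost everywhere.

Put $C_n(b)=\sum_kc_{n,k}\ee(kb/K)$. The Fourier series of $\{y\}-\frac12$ is $-\sum_{b\ne0}\ee(by)/(2\pi\jj b)$. Hence the vanishing of the $h$-th coefficient of $f$ reads
\begin{equation}\label{eq:div}
\sum_{n\le M,\ n\mid h}n\,C_n(h/n)=0,\qquad h\ge1 .
\end{equation}
Suppose that $n$ is the least index with $C_n\not\equiv0$. Since $C_n$ has period $K$, which is coprime to $M!$, there is a positive $b\equiv1\pmod{M!}$ with $C_n(b)\neq0$. Every divisor of $nb$ that is at most $M$ divides $n$. So \eqref{eq:div} with $h=nb$ gives $C_n(b)=0$, a contradiction. All $C_n$, and therefore all $c_{n,k}$, vanish. This proves the claim.

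By Kronecker's theorem, the arrays $(\zeta_{n,k}^\nu)$ with $\nu\ge\nu_0$ are dense in the product of $MK$ unit circles, for every $\nu_0$. Lift $\chi$ and $\eta$ to the extension of degree $\nu$ and use G2). Since $k\mapsto nk$ permutes $\Z_K$, the lemma follows. \pe

\section{Problem Formulation}\label{sec:formulation}

Consider $N$ agents whose local control loops have been closed, so that the remaining input is a price $\lm_i\in\R$:
\begin{equation}\label{sys:agent}
\dot x_i=g_i(x_i,\lm_i),\qquad y_i=h_i(x_i),\qquad i=1,\dots,N.
\end{equation}
Here $x_i\in\R^{n_i}$, $y_i\in\R$, and $g_i,h_i$ are continuously differentiable. The desired output $y^*$ solves
\begin{equation}\label{opt}
\mbox{minimize}\ \sum\nolimits_if_i(y_i)\qquad\mbox{subject to}\ \sum\nolimits_iy_i=\sum\nolimits_id_i^0 .
\end{equation}
The local loops are designed so that a common price $\lm^*$ supports this solution. That is, $g_i(x_i^*,\lm^*)=0$ and $h_i(x_i^*)=y_i^*$ for some states $x_i^*$.

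The agents are divided into $p$ zones, each with its own price. Let $E\in\{0,1\}^{p\times N}$ be the membership matrix, and write $\mathrm{col}(\lm_1,\dots,\lm_N)=\lm^*\mathbf 1+E^{\mathrm T}u$. The case $p=N$, $E=I$ is the setting of \cite{tang}, while $p=1$ is a market with one price. The allocation error and the deviation of the measured mismatch are
\begin{equation}\label{sys:out}
z=y-y^*,\qquad m=Fd-Ez .
\end{equation}
Here $d$ is the observation disturbance, and the stable proper rational matrix $F$ describes the observers that estimate the data $d_i^0$. The choice $F=0$ is allowed.

Let $L$ be the Laplacian of a fixed connected undirected graph on the zones. In deviation variables, the coordinator of \cite{tang} is
\begin{equation}\label{sys:pi}
\dot\mu=-L\mu-L\varsigma+m,\qquad\dot\varsigma=L\mu ,
\end{equation}
with output $\mu$. Its transfer matrix $Z_L(s)=s(s^2I+sL+L^2)^{-1}$ is passive, and it equals $1/s$ when $p=1$. Call $Z_0$ a \emph{compensator} if it is passive, stable, strictly proper and satisfies $Z_0(0)=0$. We close the loop by
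\begin{equation}\label{sys:loop}
u=Zm+v,\qquad Z\in\mathcal Z=\{cZ_L+Z_0:\ c>0,\ Z_0\mbox{ a compensator}\},
\end{equation}
where $v$ is an error in the delivered prices. Without disturbances, every $Z\in\mathcal Z$ enforces equal prices and zero total mismatch in steady state.

All systems start at the optimal steady state, and all inputs are measurable and locally bounded. The \emph{worst-case gain} $\Gamma\in[0,\infty]$ is the infimum of the $\gamma>0$ for which
\begin{equation}\label{eq:gain}
\|z\|_t^2\le\gamma^2\big(\|v\|_t^2+\|d\|_t^2\big)
\end{equation}
holds for all $Z\in\mathcal Z$, all $v,d$, and all $t$ in the interval of existence. Our problem is the following. \emph{Given \eqref{sys:agent} and \eqref{sys:out}, find a condition on their open-loop behavior that is necessary and sufficient for $\Gamma\le\gamma$.}

A \emph{pulse} is a smooth open-loop input $(u,d)$ with compact support in $(0,\infty)$. Its \emph{response} is the resulting pair $(m,z)$. We make two assumptions.

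\begin{ass}\label{ass:stable}
The solutions of \eqref{sys:agent} exist for all $t\ge0$ under every input. For $u=0$, the equilibrium $x^*$ is globally asymptotically stable, and $\|z\|\to0$ as $x(0)\to x^*$.
\end{ass}

\begin{ass}\label{ass:nontrivial}
Some pulse has a response with $m\ne0$.
\end{ass}

By Assumption \ref{ass:stable}, every response lies in $L_2(0,\infty)$. Recall that the Fourier transform of a nonzero element of $L_2(0,\infty)$ is nonzero almost everywhere \cite{duren}.

\begin{rem}\label{rem:tang}
The local law in \cite{tang} combines a gradient term with the steady-state input map of a passive plant. If that map is globally Lipschitz, the gain condition of \cite[Theorem~1]{tang} gives $\dot V_i\le(\lm_i-\lm^*)z_i-z_i^2$ for a positive definite proper storage function $V_i$. Together with the observability condition of that theorem, this implies Assumption \ref{ass:stable} by LaSalle's principle.
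\end{rem}

\section{Main Results}\label{sec:main}

Our plan is to make the given agents imitate $R$ independent copies of themselves, by running $R$ experiments in turn. We first arrange the experiments at one frequency, as if their phases could be chosen freely. For vectors $A_1,\dots,A_R$ we write $|A|^2=\sum_k|A_k|^2$. The construction uses the flat spectrum of the Legendre symbol, a familiar device in signal design \cite{schroeder}.

\begin{lem}\label{lem:pair}
Let $R=2^r$, let $A_k,B_k\in\C^p$ for $k\in\Z_2^r$, and let $\e>0$. There are a finite abelian group $H$ and a function $\psi$ of modulus one on $\Z_2^r\times H$ such that, with $k$ denoting the first coordinate,
\[
\D(\psi A_k,\psi B_k)\le R^{-1/2}(|A|-|B|)_++\e .
\]
\end{lem}
\pb The case $B=0$ follows from \eqref{eq:lip}. Otherwise we may shrink $A$ by a scalar factor and use \eqref{eq:lip}, so it suffices to treat $|A|<|B|$. Put $\sigma_k=|B_k|^2-|A_k|^2$, so that $\sum_k\sigma_k>0$. Call $k$ positive or negative according to the sign of $\sigma_k$.

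The ratio of consecutive primes tends to one. For large $\Lambda$, we can therefore choose odd primes $q_k\sim\Lambda/|\sigma_k|$, for all $k$ with $\sigma_k\ne0$, such that
\[
q_k\sigma_k\ge\Lambda\ge q_l|\sigma_l|\qquad\mbox{for $k$ positive and $l$ negative.}
\]
Let $S_+$ and $S_-$ be the sums of $1/q_k$ over the positive and the negative indices. For large $\Lambda$ we have $S_-\le S_+$.

Let $H_0=\prod_k\Z_{q_k}$, with coordinate vectors $b_k$, and let $X=\Z_2^r\times H_0$. A \emph{$k$-line} is a set $\{(k,c+tb_k):t\in\Z_{q_k}\}$ with $c\in H_0$. Join a positive $k$-line to a negative $l$-line if their projections to $H_0$ meet, and give this edge the mass $1/(q_kq_lS_+)$. An $l$-line is joined to $q_l$ lines for each positive $k$, so its total mass is one. Likewise, each positive line has total mass $S_-/S_+\le1$. By Hall's theorem, the negative lines can be matched to distinct adjacent positive lines.

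Partition $X$ into \emph{cells}, namely the unions of two matched lines and the remaining single points. Put $\psi_0=1$ at the single points. For a matched pair whose projections meet at $c$, put
\[
\psi_0(k,c+tb_k)=\Big(\frac t{q_k}\Big),\qquad\psi_0(l,c+tb_l)=\zeta\Big(\frac t{q_l}\Big).
\]
These are Legendre symbols, with Gauss sums $G_k$ and $G_l$. The number $\zeta$ has modulus one and is chosen so that
\begin{equation}\label{eq:cross}
\re\big[\overline{G_k}\,\zeta G_l\,(B_k^{\mathrm H}B_l-A_k^{\mathrm H}A_l)\big]=0 .
\end{equation}

Fix a character $\xi$ of $X$, and let $(a,b)$ be the sum of $\overline\xi\,\psi_0\,(A_k,B_k)$ over one cell. For a single point, $|b|\ge|a|$. For a matched pair, we use G1) and the fact that characters of $\Z_2^r$ take the values $\pm1$. Up to a common factor of modulus one,
\[
(a,b)=\epsilon_kG_k(A_k,B_k)+\epsilon_l\zeta G_l(A_l,B_l),\qquad\epsilon_k,\epsilon_l\in\{0,\pm1\}.
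\]
Here $\epsilon_k=0$ exactly when $\xi$ is trivial on $\Z_{q_k}$. By \eqref{eq:cross},
\[
|b|^2-|a|^2=\epsilon_k^2q_k\sigma_k+\epsilon_l^2q_l\sigma_l .
\]
This is nonnegative except for at most a fraction $1/q_k$ of the characters. For those, $(|a|-|b|)_+^2\le(|a|^2-|b|^2)_+\le q_l|\sigma_l|$.

It remains to keep different cells apart. Number the cells by $\Z_C$, and let $c(x)$ be the number of the cell containing $x$. Put $H=H_0\times\Z_C$ and $\psi(x,t)=\psi_0(x)\ee(tc(x)/C)$. The Fourier coefficients of $\psi\,(A_k,B_k)$ are exactly the above cell sums divided by $|X|$. With $q_{\min}=\min_kq_k$, we obtain
\[
\D(\psi A_k,\psi B_k)^2\le\sum_{l\ \mathrm{negative}}\frac{|H_0|}{q_l}\cdot\frac{|X|}{q_{\min}}\cdot\frac{q_l|\sigma_l|}{|X|^2}\le\frac{\sum_l|\sigma_l|}{R\,q_{\min}} .
\]
Finally, $\psi$ vanishes on a fraction at most $1/q_{\min}$ of the group. Redefine it to be one there, use \eqref{eq:lip}, and let $\Lambda\to\infty$. \pe

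For a nonlinear agent, the phases of different harmonics cannot be changed independently. The only symmetry available is a delay, which multiplies the $n$-th harmonic by $\varphi^n$ for a single number $\varphi$. The next lemma shows that this is enough.

\begin{lem}\label{lem:code}
Let $R=2^r$ and $A_{k,n},B_{k,n}\in\C^p$ for $1\le k\le R$, $1\le n\le M$. Write $A_n=(A_{k,n})_k$ and $B_n=(B_{k,n})_k$. For every $\e>0$ there are $D$ and step functions $\kappa\colon\T^D\to\{1,\dots,R\}$ and $\varphi\colon\T^D\to\C$, with $|\varphi|=1$, such that each level set of $\kappa$ has measure within $\e$ of $1/R$, and
\[
\D(\varphi^nA_{\kappa,n},\varphi^nB_{\kappa,n})\le R^{-1/2}(|A_n|-|B_n|)_++\e,\qquad1\le n\le M .
\]
\end{lem}
\pb Identify $\{1,\dots,R\}$ with $\Z_2^r$. For each $n$, Lemma \ref{lem:pair} with tolerance $\e/3$ gives $H_n$ and $\psi_n$. Regard all $\psi_n$ as functions on $\Z_2^r\times H_1\times\dots\times H_M$, and let $\kappa$ be the first coordinate. Factors on which the functions do not depend have no effect on $\D$.

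Pass to step functions on a torus $\T^{D'}$. Then pull them back along
\[
\Z_K\to\T^{D'},\qquad k\mapsto(1,J,\dots,J^{D'-1})\,k/K,
\]
where $K>\max(M,J^{D'})$ is prime. Lemma \ref{lem:transfer} applies as $J\to\infty$. We obtain functions $\kappa,\psi_1,\dots,\psi_M$ on $\Z_K$ such that the level sets of $\kappa$ have the required measures and
\begin{equation}\label{eq:free}
\D(\psi_nA_{\kappa,n},\psi_nB_{\kappa,n})\le R^{-1/2}(|A_n|-|B_n|)_++2\e/3 .
\end{equation}

Apply Lemma \ref{lem:gauss} to these $\psi_n$ with a tolerance $\e'$, and put $\psi'_n(k)=|\F|^{-1/2}G((\chi\eta^k)^n)$. On the additive group $\F\times\Z_K$, define
\[
\kappa(x,k)=\kappa(k),\qquad\varphi(x,k)=(\chi\eta^k)(x).
\]
Consider the Fourier coefficient of $\varphi^nA_{\kappa,n}$ at the character $(x,k)\mapsto\ee(kl/K-\operatorname{Tr}(\xi x)/q)$. By G1), it is zero for $\xi=0$. For $\xi\neq0$ it equals
\[
|\F|^{-1/2}\,\overline{\chi(\xi)}^{\,n}\cdot\frac1K\sum_{k\in\Z_K}\psi_n'(k)A_{\kappa(k),n}\,\overline{\eta(\xi)}^{\,nk}\,\ee(-kl/K).
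\]
Since $\eta(\xi)$ is a $K$-th root of unity, the factor $\overline{\eta(\xi)}^{\,nk}$ only shifts the index $l$. The same formula, with the same shift, holds for $B$. Summing over $l$ and $\xi$ gives
\[
\D(\varphi^nA_{\kappa,n},\varphi^nB_{\kappa,n})^2=(1-|\F|^{-1})\,\D(\psi'_nA_{\kappa,n},\psi_n'B_{\kappa,n})^2 .
\]
Now redefine $\varphi(0,k)=1$. This affects a fraction less than $\e'$ of the group. For small $\e'$, the claim follows from \eqref{eq:lip}, \eqref{eq:free} and Lemma \ref{lem:transfer}(i). \pe

Two further lemmas connect this construction with the agents and with the coordinator.

\begin{lem}\label{lem:train}
Let Assumption \ref{ass:stable} hold. For finitely many pulses and $\e>0$, there is $T_0$ with the following property. If copies of these pulses are launched at times $0\le t_1<t_2<\cdots$ with $t_{j+1}-t_j\ge T_0$, then on each $[t_j,t_{j+1})$ the output $(m,z)$ is within $\e$ in $L_2$ of the response to the $j$-th copy alone.
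\end{lem}
\pb Combine $x-x^*$ and the state of a stable realization of $F$ into one state. Choose a closed ball $\mathcal B_1$ about zero from which the unforced output $(m,z)$ has norm at most $\e/3$. Choose a time $t'$, after the end of all the pulses, at which their trajectories from zero lie in the interior of $\mathcal B_1$. By continuous dependence, there is a ball $\mathcal B_0$ about zero with the following property. If a pulse is launched from $\mathcal B_0$, its output on $[0,t']$ changes by at most $\e/3$ in $L_2$, and its state at time $t'$ lies in $\mathcal B_1$. The total change of the output is then at most $\e$.

Asymptotic stability is uniform on the compact set $\mathcal B_1$. So there is $T_0\geq t'$ such that the state lies in $\mathcal B_0$ from time $T_0$ after a launch until the next launch. The claim follows by induction on $j$. \pe

\begin{lem}\label{lem:interp}
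Let $u,m$ be bounded periodic $\R^p$-valued signals with a common period, regarded as functions on a circle, and let $\bar u$ be the mean of $u$. For all $\beta,\e>0$ there is a compensator with $\|Z_0\|_\infty\le2\beta+1$ and
\[
\lim_{t\to\infty}t^{-1}\|u-Z_0m\|_t^2\le\D(u-\beta m,\beta m)^2+|\bar u|^2+\e .
\]
\end{lem}
\pb Let $u_\w,m_\w$ be the Fourier coefficients. For stable $Z_0$, the limit equals $\sum_\w|u_\w-Z_0(\jj\w)m_\w|^2$. Moreover,
\[
\inf_{\|K-\beta I\|<\beta}|u_\w-Km_\w|=\big(|u_\w-\beta m_\w|-\beta|m_\w|\big)_+ ,
\]
where $K$ ranges over complex matrices. Hence there are a finite symmetric set $S$ of nonzero frequencies and matrices $K_\w=\overline{K_{-\w}}$ in this ball such that
\[
\sum_{\w\in S}|u_\w-K_\w m_\w|^2+\sum_{\w\notin S}|u_\w|^2<\D(u-\beta m,\beta m)^2+|\bar u|^2+\e .
\]
The condition $\|K-\beta I\|<\beta$ says that $K$ is invertible and that the Hermitian part of $K^{-1}$ exceeds $I/(2\beta)$. For $\delta>0$, consider the real rational matrix
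\[
Y_\delta(s)=\sum_{\w\in S}\Big(K_\w^{-1}+\frac{s-\jj\w}\delta I\Big)^{-1}.
\]
On $\re s\ge0$, each term is analytic, has nonnegative Hermitian part and has norm at most $2\beta$. It equals $K_\w$ at $\jj\w$, and as $\delta\to0$ it tends to zero uniformly outside any neighborhood of $\jj\w$. Thus $\|Y_\delta\|_\infty\le2\beta+1$ for small $\delta$.

For $\delta'>0$, the map $s\mapsto s+\delta'/s$ preserves the right half-plane and the imaginary axis, and it sends $0$ and $\infty$ to $\infty$. Therefore $Z_0(s)=Y_\delta(s+\delta'/s)$ is a compensator with the same norm bound. Take first $\delta$ and then $\delta'$ small, and use dominated convergence. \pe

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:stable} and \ref{ass:nontrivial} hold, and let $\gamma>0$. The following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] $\Gamma\le\gamma$.
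\item[{\rm(b)}] For every finite list of pulses $(u_k,d_k)$, with responses $(m_k,z_k)$ and not all $m_k$ zero,
\begin{equation}\label{eq:primal}
\gamma^{-2}\sum_k\|z_k\|^2\le\sum_k\|d_k\|^2+\frac1{2\pi}\int\frac{\big(-\sum_k\re\hat u_k^{\mathrm H}\hat m_k\big)_+^2}{\sum_k|\hat m_k|^2}\,d\w .
\end{equation}
\item[{\rm(c)}] There is a weight $w$ such that every pulse satisfies
\begin{equation}\label{eq:cert}
\gamma^{-2}\|z\|^2+\|u+Wm\|^2\le\|u\|^2+\|d\|^2 .
\end{equation}
\end{itemize}
If they hold, then for every strictly proper passive $Z$ the loop $u=Zm+v$ has global solutions and satisfies \eqref{eq:gain}.
\end{thm}

\pb \textbf{(a)$\Rightarrow$(b).} Any open-loop input $(u,d)$ is produced in closed loop by the disturbance $v=u-Zm$. Take $Z=cZ_L+Z_0$ and let $c\to0$ at fixed $t$. Then (a) gives
\begin{equation}\label{eq:open}
\gamma^{-2}\|z\|_t^2\le\|u-Z_0m\|_t^2+\|d\|_t^2
\end{equation}
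for every input, every compensator and every $t$.

Add zero pulses to the list until its length $R$ is a power of two. Let $U(\w)$ and $V(\w)$ be the vectors in $\C^{pR}$ obtained by stacking the $\hat u_k(\w)$ and the $\hat m_k(\w)$. Fix $\beta>0$ and put
\[
I_\beta=\frac1{2\pi}\int\big(|U-\beta V|-\beta|V|\big)_+^2d\w .
\]
Fix $0<\e<1$. The constants in $O(\e)$ below depend only on the list, $\beta$ and $\gamma$.

\emph{Step 1: sampling the spectra.} Choose smooth pairs $(\tilde m_k,\tilde z_k)$ with compact support in $(0,\infty)$, within $\e$ of $(m_k,z_k)$ in $L_2$. Put $A_k=u_k-\beta\tilde m_k$ and $B_k=\beta\tilde m_k$. Their stacked transforms $\hat A,\hat B$ are Schwartz functions.

Take $T$ larger than $T_0$ of Lemma \ref{lem:train}, such that $(0,T)$ contains all the supports, and put $\w_n=2\pi n/T$. By convergence of Riemann sums, we can take $T$ and then $M$ so large that $|U(0)|^2\le\e T$ and
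\begin{gather}
\frac1T\sum_{1\le|n|\le M}\big(|\hat A(\w_n)|-|\hat B(\w_n)|\big)_+^2\le I_\beta+O(\e),\label{eq:riemann}\\
\frac1T\sum_{n=0\ \mathrm{or}\ |n|>M}|\hat A(\w_n)|^2\le\e .\label{eq:tail}
\end{gather}

\emph{Step 2: coding.} Apply Lemma \ref{lem:code} to $\hat A_k(\w_n)$ and $\hat B_k(\w_n)$, with a tolerance that is sufficiently small given $\e$, $T$ and $M$. Write $\varphi=\ee(-\tau/T)$ with $0\le\tau<T$. Let $X$ stand for any of $u,d,\tilde m,\tilde z,A,B$, and let $X_k^{\mathrm{per}}$ be the $T$-periodic extension of $X_k$. Define
\[
X^\sharp(s,\theta)=X_{\kappa(s)}^{\mathrm{per}}\big(T\theta-\tau(s)\big),\qquad(s,\theta)\in\T^D\times\T .
\]
Its $n$-th Fourier coefficient in $\theta$ is $\varphi(s)^n\hat X_{\kappa(s)}(\w_n)/T$. Consequently,
\[
T\,\D(A^\sharp,B^\sharp)^2=\frac1T\sum_{n\in\Z}\D\big(\varphi^n\hat A_\kappa(\w_n),\varphi^n\hat B_\kappa(\w_n)\big)^2 .
\]
The terms for $n$ and $-n$ are equal, since the signals are real. We bound those with $1\le|n|\le M$ by Lemma \ref{lem:code} and \eqref{eq:riemann}, and the others by \eqref{eq:lip} and \eqref{eq:tail}. Using also the measures of the level sets of $\kappa$, we get
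\begin{equation}\label{eq:coded}
\begin{gathered}
T\,\D(A^\sharp,B^\sharp)^2\le\frac{I_\beta}R+O(\e),\qquad T\,|\mbox{mean of }u^\sharp|^2=O(\e),\\
T\|\tilde z^\sharp\|^2=\frac1R\sum_k\|z_k\|^2+O(\e),\qquad T\|d^\sharp\|^2=\frac1R\sum_k\|d_k\|^2+O(\e).
\end{gathered}
\end{equation}

\emph{Step 3: running the code in time.} For an integer $J$, put
\[
s(t)=(J^{-D},\dots,J^{-1})\,t/T,\qquad X^\circ(t)=X^\sharp(s(t),t/T).
\]
These signals have period $TJ^D$. By Lemma \ref{lem:transfer}(ii), for large $J$ the relations \eqref{eq:coded} also hold for the $X^\circ$, regarded as functions on the circle of that length.

The pair $(\kappa,\tau)(s(t))$ is piecewise constant, with $O(1/J)$ jumps per unit time. Between two jumps, $(u^\circ,d^\circ)$ repeats one pulse in consecutive windows of length $T$. Keep the windows in $[0,\infty)$ that lie entirely between consecutive jumps. They are disjoint, and they cover $[0,\infty)$ except for a set of density $O(1/J)$. Let the actual input $(u,d)$ equal $(u^\circ,d^\circ)$ on these windows and zero elsewhere, and let $(m,z)$ be the resulting output.

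Define the seminorm $\av X=\limsup_{t\to\infty}(T/t)^{1/2}\|X\|_t$. By Lemma \ref{lem:train}, between consecutive launches $(m,z)$ is within $2\e$ in $L_2$ of the corresponding shift of $(\tilde m_k,\tilde z_k)$. There are at most $t/T+1$ launches before time $t$, and the $X^\circ$ are bounded independently of $J$. Hence, for large $J$,
\begin{equation}\label{eq:close}
\av{(u,d)-(u^\circ,d^\circ)}\le\e,\qquad\av{(m,z)-(\tilde m^\circ,\tilde z^\circ)}\le3\e .
\end{equation}

\emph{Step 4: closing the loop.} Fix such a $J$. By Lemma \ref{lem:interp} with tolerance $\e/T$, and by \eqref{eq:coded}, there is a compensator with
\[
\|Z_0\|_\infty\le2\beta+1,\qquad\av{u^\circ-Z_0\tilde m^\circ}^2\le I_\beta/R+O(\e).
\]
The norm bound and \eqref{eq:close} give $\av{u-Z_0m}^2\le I_\beta/R+O(\e)$. Multiply \eqref{eq:open} by $T/t$, take the upper limit as $t\to\infty$, and use \eqref{eq:coded} and \eqref{eq:close}. Letting $\e\to0$ then yields
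\[
\gamma^{-2}\sum_k\|z_k\|^2\le\sum_k\|d_k\|^2+I_\beta .
\]
The integrand of $I_\beta$ is at most $|U|^2$. Almost everywhere $V\ne0$, and there $|U-\beta V|-\beta|V|\to-\re U^{\mathrm H}V/|V|$ as $\beta\to\infty$. Dominated convergence gives \eqref{eq:primal}.

\medskip
\textbf{(b)$\Rightarrow$(c).} For a pulse $P$, let $\Phi_P(w)$ be the left side of \eqref{eq:cert} minus its right side. This function of $w$ is convex and bounded below, and it is finite for bounded $w$. Fix a pulse $P_0$ with $m_0\ne0$.

Consider pulses $P_0,\dots,P_n$. For a probability vector $\alpha$, put
\[
\phi(\alpha)=\inf_{w\ \mathrm{bounded}}\sum_k\alpha_k\Phi_{P_k}(w).
\]
This is a finite concave function. With $b=-\sum_k\alpha_k\re\hat u_k^{\mathrm H}\hat m_k$ and $c=\sum_k\alpha_k|\hat m_k|^2$, we have
\[
\sum_k\alpha_k\Phi_{P_k}(w)=\sum_k\alpha_k\big(\gamma^{-2}\|z_k\|^2-\|d_k\|^2\big)-\frac1{2\pi}\int(2wb-w^2c)\,d\w .
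\]
Suppose that all $\alpha_k$ are positive and rational, so that $c>0$ almost everywhere. Take $w=\min(j,b_+/c)$ and let $j\to\infty$. The integrand increases to $b_+^2/c$. Statement (b), for a list with repetitions in the proportions $\alpha_k$, gives $\phi(\alpha)\le0$. By continuity, $\phi\le0$ in the interior of the simplex. By concavity along segments to an interior point, $\phi\le0$ on the boundary as well.

It follows that for each $\e>0$ some bounded weight satisfies $\Phi_{P_k}(w)<\e$ for all $k$. Otherwise, separating $\e\mathbf 1$ from the convex set
\[
\{a\in\R^{n+1}:\ \mbox{some bounded weight has }\Phi_{P_k}(w)<a_k\mbox{ for all }k\}
\]
would give a probability vector with $\phi(\alpha)\ge\e$.

Now work in the Hilbert space $L_2(|\hat m_0|^2d\w)$. Its null sets are the Lebesgue null sets, since $\hat m_0\ne0$ almost everywhere. Let $\mathcal S(P,\e)$ be the set of weights in this space with $\Phi_P(w)\le\e$. These sets are convex, and they are closed by Fatou's lemma, so they are weakly closed. The set $\mathcal S(P_0,1)$ is bounded and hence weakly compact. We have shown that every finite subfamily has a common point. Therefore all the sets have a common point, which proves (c).

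\medskip
\textbf{(c)$\Rightarrow$(a).} This is the usual multiplier argument, with the homotopy of \cite{iqc}.

First, \eqref{eq:cert} extends to all locally bounded inputs in $L_2$. To see this, approximate such an input in $L_2$ by pulses that are uniformly bounded on bounded intervals. The states converge locally uniformly. The responses are bounded in $L_2$ by \eqref{eq:cert} and \eqref{sys:out}, so they converge weakly. The left side of \eqref{eq:cert} is convex and lower semicontinuous in $(u,m,z)$, hence weakly lower semicontinuous. By causality, we also obtain $\|m\|_t\le C_1\|(u,d)\|_t$ for all inputs, with a constant $C_1$.

Let $Z$ be passive, strictly proper and stable, and consider the loop $u=\vartheta Zm+v$ with $0\le\vartheta\le1$. Suppose that $u,v,d\in L_2$. Then $\re\hat m^{\mathrm H}(\hat u-\hat v)\ge0$, and therefore
\[
|\hat u+w\hat m|^2-|\hat u|^2\ge2w\re\hat m^{\mathrm H}\hat v+w^2|\hat m|^2\ge-|\hat v|^2 .
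\]
Together with \eqref{eq:cert} and \eqref{sys:out}, this gives
\begin{equation}\label{eq:apriori}
\|z\|\le\gamma\|(v,d)\|,\qquad\|u\|\le C_2\|(v,d)\|,
\end{equation}
where $C_2\ge1$ does not depend on $\vartheta$.

Call $\vartheta$ good if all solutions are global and satisfy \eqref{eq:apriori} in the norms $\|\cdot\|_t$ for every $t$. The value $0$ is good. Let $\vartheta$ be good, and let $\vartheta'\in[0,1]$ satisfy $|\vartheta'-\vartheta|\,C_1C_2\|Z\|_\infty\le\frac12$. A solution for $\vartheta'$ is a solution for $\vartheta$ with the disturbance $v+(\vartheta'-\vartheta)Zm$. Thus
\[
\|u\|_t\le C_2\|(v,d)\|_t+\tfrac12\|(u,d)\|_t
\]
as long as it exists. This bounds $\|u\|_t$ and $\|m\|_t$. Since $Z$ is strictly proper, $u$ is bounded on bounded intervals, and Assumption \ref{ass:stable} excludes a finite escape time. For truncated disturbances, $u\in L_2$ and \eqref{eq:apriori} applies. By causality, $\vartheta'$ is good. After finitely many steps we reach $\vartheta=1$.

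Finally, for any strictly proper passive $Z$, the matrix $Z(s+\delta)$ is passive and stable when $\delta>0$. Let $\delta\to0$. Continuous dependence gives \eqref{eq:gain} on the interval of existence, and this bound again excludes finite escape. \pe

Expanding the square turns \eqref{eq:cert} into
\[
2\langle u,-Wm\rangle\ge\gamma^{-2}\|z\|^2+\|Wm\|^2-\|d\|^2 .
\]
This is a strict passivity inequality for the port $(u,-m)$, with the power at frequency $\w$ weighted by $w(\w)$. Each feasible weight gives an upper bound on $\Gamma$. By (b), each finite set of open-loop experiments gives a lower bound. The theorem says that the two families of bounds meet.

\begin{rem}
As in \cite{khong}, the gain is required to be uniform over the environments. We do not claim that $\Gamma=\infty$ makes any single loop unstable. The weight is only known to be measurable. The compensators in the proof have very high order, and for $p>1$ they need not respect the communication graph.
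\end{rem}

\section{Applications and Discussions}\label{sec:app}

In this section each agent has its own price and observer, so $p=N$, $E=I$ and $F$ is diagonal.

\subsection{A Converse for Passivity-Based Coordination}

In this setting the condition of Theorem \ref{thm:main} splits into local conditions, linked only by the weight.

\begin{cor}\label{cor:local}
Under Assumptions \ref{ass:stable} and \ref{ass:nontrivial}, $\Gamma\le\gamma$ if and only if there is one weight $w$ with which each agent, taken alone, satisfies \eqref{eq:cert}. In particular, when $F=0$, we have $\Gamma<\infty$ if and only if there are $\e>0$ and a weight $w$ such that, for every $i$ and every pulse, $Wz_i\in L_2$ and
\begin{equation}\label{eq:wosp}
2\langle u_i,Wz_i\rangle\ge\e\|z_i\|^2+\|Wz_i\|^2 .
\end{equation}
In that case $\Gamma\le\e^{-1/2}$.
\end{cor}
\pb Both sides of \eqref{eq:cert} are sums over the agents, and a pulse may act on one agent only. For $F=0$, take $d=0$ and $m_i=-z_i$. \pe

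The agents of Remark \ref{rem:tang} satisfy \eqref{eq:wosp} with $w=1$ and $\e=1$. So the energy estimate of \cite{tang} is the case of a constant weight. By Corollary \ref{cor:local}, a frequency weight is the only relaxation of that estimate compatible with a uniform gain.

\subsection{Networks of Arbitrary Size}

A \emph{copy} of an agent has the same dynamics, equilibrium and observer.

\begin{cor}\label{cor:copies}
Under Assumptions \ref{ass:stable} and \ref{ass:nontrivial}, $\Gamma$ does not depend on the graph, and it is unchanged when copies of agents already present are added. In particular, suppose that one agent satisfies \eqref{eq:gain} for every scalar coordinator $c/s+Z_0$ in $\mathcal Z$. Then any number of its copies satisfy \eqref{eq:gain}, with the same $\gamma$, under every strictly proper passive LTI coordinator. This includes \eqref{sys:pi} on any connected undirected graph.
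\end{cor}
\pb The condition in Corollary \ref{cor:local} involves neither the graph nor the multiplicities. The remaining statements follow from the last assertion of Theorem \ref{thm:main}. \pe

For identical linear agents under \eqref{sys:pi}, such a reduction to scalar loops follows by diagonalizing $L$. That change of variables does not commute with nonlinear agents. In the proof above, its role is taken by Lemma \ref{lem:code}.

\subsection{Coordination of Non-passive Agents}

We finish with an example in which a nonconstant weight is needed. For $0<a\le1/20$, consider the agent
\begin{gather*}
\dot x_1=\lm-x_1,\qquad\dot x_2=x_1-x_2,\\
\dot x_3=-ax_3+\tfrac12\big(1-\cos(x_1-x_2)\big),\qquad\dot y=\lm-y+x_3 .
\end{gather*}
At a constant price, its equilibrium is $x_1=x_2=y=\lm$, $x_3=0$. This corresponds to the cost $f(y)=y^2/2$. The deviations from any equilibrium obey the same equations, with $u,z$ in place of $\lm,y$. Assumptions \ref{ass:stable} and \ref{ass:nontrivial} hold. We take $F=0$.

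The agent is not passive with respect to any equilibrium. Indeed, for $u=2\sin t-1$, the difference $x_1-x_2$ approaches $\sin t$. Hence $x_3$ approaches a $\pi$-periodic signal. Its mean is at least $15/(128a)$, because $1-\cos b\ge b^2/2-b^4/24$. The long-run mean of $uz$ is therefore at most $2-15/(128a)<0$.

Now let $w_0(\w)=a^2+\w^2/(1+\w^2)$ and $\|x\|_0^2=\langle x,W_0x\rangle$. We have $w_0\le a^2+\w^2$ and $1-\cos b\le|b|$. Thus, for every pulse,
\[
\|x_3\|_0\le\tfrac12\|x_1-x_2\|\le\tfrac12\|x_1\|_0 .
\]
Moreover, $\hat u=(1+\jj\w)\hat x_1$ and $\hat z=\hat x_1+\hat x_3/(1+\jj\w)$. It follows that $\|z\|_0\le\frac32\|x_1\|_0$ and
\[
\langle u,W_0z\rangle\ge\|x_1\|_0^2-\|x_1\|_0\|x_3\|_0\ge\tfrac29\|z\|_0^2 .
\]
Since $a^2\le w_0\le2$, inequality \eqref{eq:wosp} holds with $w=w_0/9$ and $\e=2a^2/81$. So $\Gamma\le7/a$ for every network of these agents.

\section{Conclusions}\label{sec:con}

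For stable nonlinear agents satisfying Assumptions \ref{ass:stable} and \ref{ass:nontrivial}, a uniform disturbance gain under passive LTI coordination is equivalent to a passivity inequality with one frequency weight, and the optimal constants agree. Time invariance of the agents supplies the only symmetry used in the proof, and Gauss sums turn it into independent control of the harmonics. As a result, one agent in a scalar loop determines the worst case for every network of its copies. Two questions remain open. The first is how large the order of a nearly worst coordinator must be. The second is what replaces the scalar weight when the compensator has to respect a prescribed sparse graph.

\end{document}
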